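# Convex Node-based Models of TDMA Wireless Networks with Few Variables per Link Can Guarantee 6/7 of Capacity, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a TDMA network with one interference-free directional antenna per node, the links active in a slot form a matching. Zhang, Kurose, Liu and Towsley optimize routing and resource allocation in such a network by giving each node a convex constraint on its own links: utilization at most 2/3. In this paper, we determine how much capacity a model of this kind can guarantee. Each node may impose an arbitrary convex constraint on its adjacent links, and each link may carry $b$ additional real variables shared by its two ends. The model may depend on the topology but not on the traffic, and it must admit only schedulable allocations. On every $n$-node network, $b=O(\log n)$ suffices to retain 4/5 of the schedulable region, and $b=(\log n)^{O(1)}$ suffices to retain 6/7. The constant 6/7 is a sharp worst-case threshold: on an explicit family of networks, retaining any larger constant fraction requires $b=\Omega(n^{1/14}/\log^4 n)$. The lower bound holds for all convex constraints, whatever their number or complexity.

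**Index Terms**

Wireless Data Networks, Resource Allocation, Link Scheduling, Matching Polytope, Extended Formulations, Lower Bounds

## I. Introduction

Distributed optimization of a wireless network is simplest when every resource constraint is convex and belongs to one node. Zhang, Kurose, Liu and Towsley [1] use this structure to extend Gallager's routing algorithm [2] to *node-based* wireless networks. The network that they simulate, TDMA with directional antennas, acquires the structure only after each node's utilization is capped at 2/3. Their algorithm optimizes within the capped region, so up to a third of the throughput is lost before it starts. In this paper, we ask how much of that loss a better node-based model can recover.

Earlier descriptions of the schedulable region are either global or local. The exact region is Edmonds' matching polytope [3], [4], whose constraints involve arbitrarily large sets of nodes. The 2/3 condition [5], which comes from Shannon's edge-coloring bound, involves one node at a time. The work closest to ours is Ganesan's [6], which lies between these extremes. If each node knows all link loads within distance $d$, a fraction $(2d+2)/(2d+3)$ can be guaranteed. This gives 4/5 for $d=1$ and 6/7 for $d=2$, but copying the loads puts a number of values on each link that grows polynomially with the node degrees.

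Auxiliary variables can make a description much smaller, and their limits are the subject of the theory of extended formulations [7], [8]. Rothvoß [9], Braun and Pokutta [10] and Sinha [11] bound the number of linear inequalities needed to describe or approximate the matching polytope. These bounds do not answer our question. Every constant fraction below 1 is attained with polynomially many inequalities, and a node may hold any number of inequalities without communicating more. Saunderson [12], extending work of Fawzi and of Averkov, treats products of arbitrary low-dimensional cones. His obstruction concerns exact descriptions of non-polyhedral sets.

We let each link carry $b$ extra variables, and we let each node impose any convex constraint on the variables of its links. We call $b$ the *width* of the model. The model has *efficiency* $\rho$ if it admits only schedulable allocations and admits $\rho$ times every schedulable allocation. The worst-case picture over $n$-node topologies is as follows.

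| Efficiency | Width | Source |
|---|---|---|
| $2/3$ | $0$ suffices | [5], used in [1] |
| $4/5$ | $O(\log n)$ suffices | Theorem 5.3 |
| $6/7$ | $(\log n)^{O(1)}$ suffices | Theorem 5.3 |
| any constant above $6/7$ | $\Omega(n^{1/14}/\log^4 n)$ is necessary | Theorem 6.3 |

The constructions reach the guarantees of [6] for $d=1,2$ with widths that do not depend on the degrees. The lower bound shows that the guarantee for $d=3$ cannot be compressed in this way. It places no limit on distance: the extra variables may carry information across the whole network.

The threshold comes from a difference between cycles of length five and seven. The constraint of a 5-cycle can be split between two adjacent nodes that share one product variable. We choose these variables so that few are nonzero in any slot, and compress them. For 7-cycles, we give a network in which a node with few variables can enforce only an $o(1/n)$ share of the constraints.

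The results concern fixed convex models. They do not restrict protocols that use non-convex tests or change their constraints with the traffic.

Section II recalls the schedulable region, and Section III defines node-based models. Section IV relates efficiency to the joint optimization problem. Section V gives the constructions, Section VI gives the lower bound, and Section VII concludes. The longer proofs are in the appendices.

## II. Scheduling with Directional Antennas

### A. Network Topology

Let $G=(V,E)$ be the undirected graph on $n\ge2$ nodes in which $i$ and $k$ are adjacent when link $(i,k)$ or $(k,i)$ exists. Let $L(v)$ be the set of edges at node $v$, and $E[U]$ the set of edges inside $U\subseteq V$. Link $(i,k)$ has rate $\mu_{ik}>0$ while active. The fraction of time allocated to edge $e$, in both directions together, is $x_e$. For $F\subseteq E$ we write $x(F)=\sum_{e\in F}x_e$.

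### B. Schedulable Allocations

As in [1, Section III-B.3], a node takes part in at most one transmission per slot, and there is no other interference. The schedulable allocations therefore form the convex hull $P$ of the indicator vectors $1_M$ of the matchings $M$ of $G$.

**Theorem 2.1 (Edmonds):** A vector $x\ge0$ lies in $P$ if and only if $x(L(v))\le1$ for every node $v$ and

$$x(E[U])\le \frac{|U|-1}{2}\quad\text{for every } U\subseteq V \text{ of odd size.}\tag{1}$$

*Proof:* See [3]. ■

## III. Node-based Models and Assumptions

### A. Convex Node-based Models

A *node-based model of width $b$* has three properties.

**Shared link variables:** Edge $e$ carries $z_e=(x_e,y_e)$, where $y_e\in\mathbb R^b$. Both ends of $e$ see the same $z_e$.

**Convex node constraints:** Node $v$ requires $z_v=(z_e)_{e\in L(v)}$ to lie in a convex set $K_v$. The set is arbitrary. In particular, $v$ may use any number of private variables, since projection preserves convexity.

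**Independence of traffic:** The sets $K_v$ may be designed with full knowledge of the network, but they do not depend on the demands.

**Definition:** The *region* of the model is the convex set

$$R=\{x\ge0:\ \text{there is a } y \text{ with } z_v\in K_v \text{ for all } v\}.$$

The model is *safe* if $R\subseteq P$. It has *efficiency* $\rho$ if $\rho P\subseteq R\subseteq P$.

### B. Examples of Node-based Models

*1) Utilization cap:* The constraints $x(L(v))\le2/3$ used in [1] have width 0 and efficiency 2/3. Width 0 allows nothing better in general. On a triangle, each $K_v$ must contain $(\rho,0)$ and $(0,\rho)$, and hence $(\rho/2,\rho/2)$. Safety then requires $3\rho/2\le1$.

*2) Full replication:* Let every edge carry a copy of the allocation of its connected component. Each node checks that its copies agree, are correct on its own edges, and are schedulable. This model has width at most $|E|$ and efficiency 1.

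## IV. Joint Optimization over a Node-based Model

Let $f_{ik}$ be the total data rate on link $(i,k)$. A model with region $R$ gives the following problem.

**Problem Formulation over $x,f$**

**Given:** the network, the region $R$, the demands $r$.

**Minimize:** a sum of node costs, each convex and nondecreasing in the flows and time shares of the adjacent links.

**Constraints:**

1. Flow conservation for each destination.
2. $f_{ik}/\mu_{ik}+f_{ki}/\mu_{ki}\le x_{\{i,k\}}$ for every edge, omitting the term of an absent link.
3. $x\in R$.

Write $\mathrm{OPT}_R(r)$ for the optimal value. If $(x,f)$ is feasible for $P$ and $r/\rho$, then $(\rho x,\rho f)$ is feasible for $\rho P$ and $r$. A model of efficiency $\rho$ therefore satisfies

$$\mathrm{OPT}_P(r)\le \mathrm{OPT}_R(r)\le \mathrm{OPT}_P(r/\rho).$$

Every cost and constraint belongs to one node, and nodes are coupled only through link variables. This is the form used by dual decomposition and the alternating direction method [13]. In those methods, the width is the number of additional values that a node sends to each neighbor per iteration.

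## V. Models of Efficiency 4/5 and 6/7

### A. Reports Between Nodes

A *report system* is a finite set $\mathcal R$ of reports. Report $m$ has a source, a different target, and a list of at most $k$ walks from source to target, each with at most $\ell$ edges. For every matching $M$, some of the reports are declared *active*.

The system has *congestion* $C$ if, for every $M$, each active report can be given a walk from its list so that no edge is traversed more than $C$ times in total. The choice of walks may depend on $M$.

**Theorem 5.1:** Consider a report system with congestion $C\ge1$, and let $0<\delta<1$. There are linear node constraints of width $O\big((Ck\ell/\delta)^2\log(2k\ell|\mathcal R|)\big)$, with a private variable $\mathrm{out}_m$ at the source and $\mathrm{in}_m$ at the target of each report, such that:

1. Every solution satisfies $|\mathrm{in}_m-\mathrm{out}_m|\le\delta$ for all $m$.
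2. For every matching, there is a solution in which $\mathrm{in}_m=\mathrm{out}_m=1$ for the active reports and $\mathrm{in}_m=\mathrm{out}_m=0$ for the others.

*Proof:* See Appendix A. ■

We use two kinds of reports.

*Load reports:* For each ordered pair of neighbors $(w,v)$ and each $e\in L(w)$, there is a report from $w$ to $v$ along the edge $wv$. It is active when $e\in M$. This system has $k=\ell=1$ and congestion 2.

*Pair reports:* A path $(v_0,v_1,v_2,v_3)$ defines a report from $v_1$ to $v_0$. It is active when both $v_0v_1$ and $v_2v_3$ are in $M$. Sending all pair reports along $v_0v_1$ could cause congestion comparable to the degree of $v_1$. We therefore keep only some of them, and send those along detours.

**Theorem 5.2:** Every graph has a system of pair reports with $k=O(\log n)$, $\ell=O(\log^3n)$ and congestion $O(\log^8n)$, such that every 5-cycle can be labeled $v_0,\dots,v_4$ in cyclic order with $(v_0,v_1,v_2,v_3)$ in the system.

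*Proof:* See Appendix B. ■

### B. Node Constraints

Put $u=x/\rho$ and $\delta=1/30$. Apply Theorem 5.1 to each of the two systems, using separate link variables. The source of a load report about $e$ requires $\mathrm{out}_m=u_e$.

For each edge $e$ that touches $v$ or a neighbor of $v$, node $v$ then holds an estimate $\hat u^v_e$ within $\delta$ of $u_e$. If it holds several, we fix one. The remaining constraints are as follows.

**(N1)** Every node $v$ requires $u\ge0$ on $L(v)$ and $u(L(v))\le1$.

**(N2)** Suppose that $U$ is a triangle containing $v$, or that $|U|=5$ and $v\in U$ has at least three neighbors in $U$. Then $v$ has estimates for all of $E[U]$, and it requires $\hat u^v(E[U])\le(|U|-1)/2$.

**(N3)** For each 5-cycle, labeled as in Theorem 5.2 and with report $m$, nodes $v_1$ and $v_0$ respectively require

$$u_{v_0v_1}+u_{v_1v_2}+\hat u^{v_1}_{v_2v_3}-\mathrm{out}_m\le1,\qquad \mathrm{in}_m+\hat u^{v_0}_{v_3v_4}+u_{v_4v_0}\le1.\tag{2}$$

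The use of products of variables to derive odd-cycle inequalities is due to Lovász and Schrijver [14].

**Theorem 5.3:** Every $n$-node graph has a node-based model of efficiency 4/5 and width $O(\log n)$, and one of efficiency 6/7 and width $O(\log^{25}n)$. Both use polynomially many linear constraints and private variables.

*Proof:* Take $\rho=6/7$ and impose (N1)–(N3). The size bounds follow from Theorems 5.1 and 5.2 and the construction in Appendix A.

Let $u=1_M$ and give all reports their exact values. Then (N1) and (N2) hold. If the report in (2) is active, then $v_1v_2$, $v_3v_4$ and $v_4v_0$ are outside $M$, and both inequalities are tight. If it is inactive, each inequality contains at most one edge of $M$. Thus $\rho1_M\in R$, and convexity gives $\rho P\subseteq R$.

Conversely, let $x\in R$. We verify (1). If $|U|\ge7$, then (N1) gives $x(E[U])\le3|U|/7\le(|U|-1)/2$. If $U$ induces a bipartite graph, summing (N1) over the smaller side gives (1). If $U$ is a triangle, (N2) gives $u(E[U])\le1+3\delta\le1/\rho$.

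There remain the non-bipartite sets of five nodes, which are of three types.

- Some node has at least three neighbors in $U$. Then (N2) gives $u(E[U])\le2+10\delta$.
- $E[U]$ is a triangle together with at most one disjoint edge. Then $u(E[U])\le2+3\delta$.
- $E[U]$ is a 5-cycle. Adding the inequalities (2) gives $u(E[U])\le2+3\delta$.

Since $\rho(2+10\delta)=2$, Theorem 2.1 gives $x\in P$.

For $\rho=4/5$, keep only the load reports, (N1) and (N2). Now (N1) gives (1) for all $|U|\ge5$, and sets of three nodes are treated as before. ■

We have not tried to reduce the exponent 25. The second construction is an asymptotic result.

## VI. A Lower Bound Above 6/7

### A. The Network

Let $q\ge7$ be prime and $d=\lfloor q/7\rfloor$. Choose disjoint sets $\Omega_0,\dots,\Omega_6\subseteq\mathbb F_q$ of size $d$. The graph $G_q$ has seven *layers* $V_j=\Omega_j\times\mathbb F_q$, with indices modulo 7. Nodes $(a,c)\in V_{j-1}$ and $(a',c')\in V_j$ are adjacent when

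$$c+c'=aa'.\tag{3}$$

These edges form the set $E_j$. Relation (3) is point–line incidence in the affine plane. Each node has $d$ neighbors in each adjacent layer, and there are $7dq\le q^2$ nodes.

A *ring* is a 7-cycle with one node $v_j$ in each layer. We identify a ring $S$ with its edges $e_j=v_{j-1}v_j$, $j=1,\dots,7$. Every $x\in P$ satisfies $x(S)\le3$.

### B. Dividing the Slack Among the Nodes

Let $\Sigma_\rho$ be the matrix with a row for each ring, a column for each matching, and entries

$$\Sigma_\rho(S,M)=3-\rho\,|M\cap S|.$$

The next statement adapts the factorization argument of [7], [8].

**Theorem 6.1:** If $G_q$ has a node-based model of width $b$ and efficiency $\rho$, then $\Sigma_\rho$ is a sum of at most $q^2$ entrywise nonnegative matrices, each of rank at most $q(b+1)$.

*Proof:* For each matching $M$, fix a solution $z(M)$ with $x=\rho1_M$. Let $Q_v\subseteq K_v$ be the convex hull of the finitely many points $z_v(M)$. The polyhedron $\{z:z_v\in Q_v\text{ for all }v\}$ is nonempty, and safety gives $3-x(S)\ge0$ on it.

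By the affine form of Farkas' lemma, $3-x(S)$ is a nonnegative constant plus a nonnegative combination of the slacks of the defining inequalities. Grouping the terms by node, and giving the constant to any node, yields

$$3-x(S)=\sum_v h_{S,v}(z_v),$$

where $h_{S,v}$ is affine and nonnegative on $Q_v$. The matrix with entries $h_{S,v}(z_v(M))$ is nonnegative and has rank at most $2d(b+1)+1\le q(b+1)$. ■

**Theorem 6.2:** Fix $6/7<\rho\le1$. For all sufficiently large primes $q$, the matrix $\Sigma_\rho$ is not a sum of at most $q^2$ entrywise nonnegative matrices of rank at most $q^{8/7}/\ln^4q$.

*Proof:* See Appendix D, which uses the counting result of Appendix C. ■

### C. Consequences for Width and Throughput

**Theorem 6.3:** Fix $6/7<\rho\le1$. For all sufficiently large $n$, there is an $n$-node graph on which every node-based model of efficiency $\rho$ has width $\Omega(n^{1/14}/\log^4n)$.

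*Proof:* Choose a prime $q$ between $\sqrt n/2$ and $\sqrt n$, and add isolated nodes to $G_q$. Theorems 6.1 and 6.2 give $b+1>q^{1/7}/\ln^4q$. ■

Freedom to choose routes does not remove the obstruction.

**Corollary 6.4:** Fix $6/7<\rho\le1$. For all sufficiently large $n$, there is an $n$-node directed network with unit link rates that has the following property. If a safe node-based model carries $\rho r$ for every demand set $r$ that $P$ can carry, then its width is $\Omega(n^{1/14}/\log^4n)$.

*Proof:* Orient the graph of Theorem 6.3 by

$$V_0\to V_1\leftarrow V_2\to V_3\leftarrow V_4\to V_5\leftarrow V_6\leftarrow V_0.$$

Each link is then the only directed path between its ends. Place a unit demand on each link of a matching $M$. Carrying $\rho$ times these demands requires an $x\in R$ with $x\ge\rho1_M$.

Now treat $x_e$ as one more extra variable, and introduce a new time share $x'_e$ with $0\le x'_e\le x_e$. The resulting model has width $b+1$. It is safe because $P$ is closed downward, and it has efficiency $\rho$. Theorem 6.3 applies. ■

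## VII. Conclusion

The factor 2/3 in the directional TDMA model of [1] can be raised to 6/7 with polylogarithmically many extra variables per link. In the worst case, no convex node-based model with $n^{o(1)}$ variables per link guarantees a larger constant.

We do not claim that the exponent 1/14 is optimal, or that the graphs $G_q$ arise from distance thresholds in the plane. We also leave open whether a constant width can guarantee a constant above 2/3.

## VIII. Appendix A

This appendix proves Theorem 5.1. The compression by nearly orthogonal vectors is the deterministic point-query sketch of [15].

*Proof:* For each report $m$, each listed walk $W=(w_0,\dots,w_t)$ and each position $i$, give node $w_i$ a private variable $\xi_{m,W,i}\ge0$. Let $\mathrm{out}_m$ be the sum of the first variables of the walks of $m$, and $\mathrm{in}_m$ the sum of their last variables.

For an edge $e$, let $T_e$ be the set of triples $\tau=(m,W,i)$ with $w_{i-1}w_i=e$. Then $|T_e|\le k\ell|\mathcal R|$. For each such triple, an end $v$ of $e$ owns exactly one of $\xi_{m,W,i-1}$ and $\xi_{m,W,i}$. These variables form a vector $\xi^{e,v}\in\mathbb R^{T_e}$.

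Put $\beta=\delta/(2Ck\ell)$. Choose unit vectors $\psi_\tau\in\mathbb R^b$, $\tau\in T_e$, whose pairwise inner products are at most $\beta$ in absolute value. Two independent uniform vectors in $\{\pm b^{-1/2}\}^b$ violate this with probability at most $2\exp(-b\beta^2/2)$. By the union bound, the stated width suffices.

Each end $v$ of $e$ imposes

$$\sum_\tau\xi^{e,v}_\tau\le C,\qquad \sum_\tau\xi^{e,v}_\tau\psi_\tau=y_e.\tag{A1}$$

In any solution, the difference $\zeta$ of the vectors at the two ends has $\|\zeta\|_1\le2C$ and $\sum_\tau\zeta_\tau\psi_\tau=0$. Taking the inner product with $\psi_\tau$ gives $|\zeta_\tau|\le2C\beta=\delta/(k\ell)$. Summing along the walks of a report proves part 1.

For part 2, choose walks of congestion at most $C$ for the active reports. Set $\xi=1$ along the chosen walks and $\xi=0$ elsewhere. The two ends of each edge then hold the same vector, with at most $C$ ones, so (A1) can be satisfied. ■

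## IX. Appendix B

Theorem 5.2 follows from two lemmas. The first is the standard expander decomposition [16]. The second adapts the sampling and halving method of [17], with random intermediate nodes as in [18]. Logarithms here are to base 2.

Let $d_H(v)$ be the degree of $v$ in a subgraph $H$, and put $\mathrm{vol}_H(U)=\sum_{v\in U}d_H(v)$. Let $\varphi=1/(8\log n)$. A *piece* is a subgraph $H$ without isolated nodes in which every node set $U$ of at most half the total volume has at least $\varphi\,\mathrm{vol}_H(U)$ edges of $H$ leaving it.

**Lemma 9.1:** The edges of $G$ can be partitioned into pieces so that each node lies in at most $\Lambda=O(\log n)$ pieces.

*Proof:* Start with $G$ as one part, and discard isolated nodes throughout. While a part has a violating set $U$, remove the edges leaving $U$ and split the part. Charge the removed edges equally to the edge ends in $U$, which costs less than $\varphi$ per end.

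Each charge at least halves the volume of the part containing that end, so an end is charged at most $2\log n$ times. At most $2|E|\cdot2\varphi\log n=|E|/2$ edges are removed. The other edges form node-disjoint pieces. Repeat on the removed edges. ■

The lazy random walk on a piece $H$ has stationary distribution $\pi$ proportional to $d_H$ and conductance at least $\varphi/2$. By [19], its $t$-step transition probabilities $p_t$ satisfy

$$|p_t(v,w)/\pi(w)-1|\le(1-\varphi^2/8)^t/\min\pi.$$

Since $\min\pi\ge n^{-2}$, we can fix an integer $\ell_0=O(\log^3n)$, with $\ell_0\ge\log n$, such that $p_{\ell_0}(v,w)\ge\pi(w)/2$ in every piece.

**Lemma 9.2:** Consider at most $n^4$ reports with both ends in a piece $H$. Call a set of them *light* if every node $v$ is an end of at most $2\Lambda d_H(v)$ of its members. Each report can be given a list of $O(\log n)$ walks in $H$, of length at most $2\ell_0$, so that every light set can be routed on listed walks with congestion $O(\Lambda\ell_0^2\log n)$.

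*Proof:* Generate a random walk for a report as follows. Draw $w$ from $\pi$. From each end of the report, run $\ell_0$ lazy steps conditioned to finish at $w$. Join the two halves and delete idle steps. Each trajectory of a half has at most twice its probability under the unconditioned walk.

Fix a light set of $t\ge1$ reports, and generate their walks independently. Unconditioned walks started from all their ends would put at most $2\Lambda d_H(v)$ walkers at $v$ in expectation at every step. They would therefore cross a given edge at most $2\Lambda$ times per step in expectation. For our walks, the expected number of traversals of an edge is thus at most $4\Lambda\ell_0$.

Put $C_1=800\Lambda\ell_0^2$. Call an edge *overloaded* if it is traversed more than $C_1$ times. There are at most $s=2t\ell_0/C_1$ overloaded edges.

For a fixed set $F$ of at most $s$ edges, the number of walks meeting $F$ is a sum of independent indicators with mean at most $4\Lambda\ell_0s=t/100$. By Chernoff's bound, it reaches $t/2$ with probability at most $(\mathrm e/50)^{t/2}\le4^{-t}$. There are at most $n^{2s}\le2^t$ choices of $F$. Hence, with probability at least $1-2^{-t}$, more than half the walks avoid all overloaded edges. Those walks have congestion at most $C_1$.

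Now list $k=\lceil4\log n\rceil+2$ independent walks for every report, giving $k$ independent trials. The probability that all trials fail for some nonempty light set is at most $\sum_{t\ge1}n^{4t}2^{-kt}<1$. Fix lists for which this does not happen.

Subsets of light sets are light. We can therefore route half of a light set, then half of the remainder, and finish in $O(\log n)$ rounds. ■

*Proof of Theorem 5.2:* Take the partition of Lemma 9.1. For an edge $vw$ in piece $H$, define its *strength* as $\min\{d_H(v),d_H(w)\}$. Direct the edge away from an end attaining this minimum.

In a piece $H$, node $v$ has at most $d_H(v)$ outgoing edges, all of strength $d_H(v)$. Consequently, for every $t>0$,

$$v\text{ has at most }\Lambda t\text{ outgoing edges of strength at most }t.\tag{B1}$$

Include the pair report $(v_0,v_1,v_2,v_3)$ when $v_1v_2$ is directed away from $v_1$ and is no stronger than $v_0v_1$. Assign the report to the piece containing $v_0v_1$.

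On a 5-cycle, take an edge of least strength and call its tail $v_1$ and its head $v_2$. The resulting labeling gives an included report.

It remains to bound the congestion. Fix a matching $M$, a piece $H$ and a node $v$ of $H$. An active report assigned to $H$ with an end at $v$ begins with the edge of $M$ at $v$. That edge has strength at most $d_H(v)$ and can be read in two directions. For each direction, (B1) allows at most $\Lambda d_H(v)$ choices of $v_2$, and then $M$ determines $v_3$.

The active reports of each piece are therefore light. The pieces are edge-disjoint, so Lemma 9.2 gives congestion $O(\log^8n)$. ■

## X. Appendix C

This appendix counts rings in $G_q$. All paths run forward through consecutive layers, and a $t$-path has $t$ edges. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $T_j$ be the $V_{j-1}\times V_j$ adjacency matrix.

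**Lemma 10.1:**

1. There are exactly $d^7$ rings.
2. A node of $V_{j-1}$ and a node of $V_{j+1}$ have at most one common neighbor.
3. A $t$-path with $t\le5$ lies in at most $q^{5-t}$ rings. An edge of $E_j$ and an edge of $E_{j+3}$ lie together in at most $q$ rings. Three edges, from $E_j$, $E_{j+2}$ and $E_{j+4}$, lie together in at most one ring.
4. $T_j=\mathbf 1\mathbf 1^{\mathsf T}/q+T'_j$, where $\|T'_j\|\le\sqrt q$.

*Proof:* Once the seven first coordinates are chosen, the equations $c_{j-1}+c_j=a_{j-1}a_j$ have a unique solution, because 7 and $q$ are odd. This proves part 1.

A common neighbor $(a',c')$ of $(a,c)$ and $(a'',c'')$ satisfies $(a-a'')a'=c-c''$. Since $a\ne a''$, this determines $a'$, and then $c'$. This proves part 2, and part 3 follows by filling in the missing nodes one at a time.

For part 4, let $T$ be the symmetric matrix of relation (3) on all of $\mathbb F_q^2$. Its row sums are $q$. Counting common neighbors gives $T^2=qI+\mathbf 1\mathbf 1^{\mathsf T}-Q$, where $Q$ is the positive semidefinite matrix indicating equal first coordinates. Hence $\|T-\mathbf 1\mathbf 1^{\mathsf T}/q\|\le\sqrt q$, and the same bound holds for submatrices. ■

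Let $X$ be a set of edges and $Y$ a set of 3-paths. A ring is *covered* by $(X,Y)$ if each of its edges belongs to $X$ or to a path of $Y$ contained in the ring.

**Lemma 10.2:** Let $1\le B\le q^{1/7}$, $|X|\le Bq^2$ and $N=|Y|\le Bq^4$. The number of covered rings is

$$O\big(B^{7/2}q^{9/2}\ln^5q+Nq^{7/4}\big).\tag{C1}$$

*Proof:* Let $X_j$ be the adjacency matrix of $X\cap E_j$. For node sets $U\subseteq V_{j-1}$ and $W\subseteq V_j$, put $t=\sqrt{|U||W|}$. Lemma 10.1 gives

$$1_U^{\mathsf T}X_j1_W\le\min\{Bq^2,\ t^2/q+t\sqrt q\}\le2t\sqrt{Bq}.$$

A nonnegative unit vector with sorted entries $s_1\ge s_2\ge\cdots$ is the combination, with weights $s_i-s_{i+1}$, of the indicators of its first $i$ coordinates. These weights satisfy

$$\sum_i(s_i-s_{i+1})\sqrt i\le\sum_i s_i/\sqrt i\le\sqrt{1+2\ln q}.$$

The norm of a nonnegative matrix is attained on nonnegative vectors, so

$$\|X_j\|\le\kappa:=2\sqrt{Bq}\,(1+2\ln q),\qquad\|X_j\|_F^2\le Bq^2.$$

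Let $A_j(v,w)$ count the paths of $Y$ from $v\in V_{j-1}$ to $w\in V_{j+2}$. Its entries are at most $q$ and sum to at most $N$, so $\|A_j\|_F^2\le qN$. Its row and column sums are at most $q^3$.

On a covered ring, choose a minimal collection of its $Y$-paths with the same union as all its $Y$-paths. Say that $e_je_{j+1}e_{j+2}$ *starts at $j$*. If there are $k\ge3$ chosen paths, any two consecutive cyclic gaps between their starts sum to at least 4, since otherwise the middle path is redundant. Then $4k\le14$, so $k=3$, and the gaps are $(2,2,3)$ or $(3,1,3)$ up to rotation.

Up to rotation, every covered ring therefore falls into one of the six cases below. Call an edge *heavy* if it is the first edge of more than $q^{7/4}$ paths of $Y$. The number $h$ of heavy edges is at most $Nq^{-7/4}$.

*Case 1: No path is chosen.* The number of rings is at most

$$\operatorname{tr}(X_1\cdots X_7)\le Bq^2\kappa^5=O(B^{7/2}q^{9/2}\ln^5q).$$

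*Case 2: The starts are $\{1\}$ or $\{1,2\}$.* Here $e_5,e_6,e_7\in X$, so the count is at most $\operatorname{tr}(A_1T_4X_5X_6X_7)$. Split $T_4$ by Lemma 10.1. The constant part contributes at most $N|X|/q\le BNq$, because $e_5$ and $v_0$ determine $v_6$. The other part contributes at most

$$\|A_1\|_F\sqrt q\,\|X_5\|_F\,\kappa^2=O(B^{3/2}q^3\sqrt N\ln^2q)=O(B^3q^{9/2}\ln^4q+Nq^{3/2}).$$

*Case 3: The starts are $\{1,3\}$.* If $e_3$ is not heavy, there are at most $Nq^{7/4}$ choices for $e_1,\dots,e_5$, and these determine the ring. If $e_3$ is heavy, we use $e_6\in X$ and obtain at most $h|X|q\le BNq^{5/4}$ rings.

*Case 4: The starts are $\{1,4\}$.* The count is at most $\operatorname{tr}(A_1A_4X_7)\le qN\kappa=O(Nq^{7/4})$.

*Case 5: The starts are $\{1,3,5\}$.* As in Case 3, at most $2Nq^{7/4}$ of these rings have $e_3$ or $e_5$ not heavy.

For the others, let $s$ count the heavy edges of $E_3$ at each node of $V_3$. Let $s'$ count the heavy edges of $E_5$ at each node of $V_4$. Each vector has sum at most $h$ and squared norm at most $qh$. The number of rings with both edges heavy is at most

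$$q^2s^{\mathsf T}T_4s'\le q^2(h^2/q+q^{3/2}h)\le BNq^{3/2}+Nq^{7/4}.$$

*Case 6: The starts are $\{1,4,5\}$.* Call a 2-path heavy if it begins more than $q^{3/4}$ paths of $Y$. If $e_5e_6$ is not heavy, there are at most $Nq^{3/4}$ choices for $e_4,\dots,e_7$, and hence at most $Nq^{7/4}$ rings.

Let $K$ be the $V_4\times V_6$ matrix counting heavy 2-paths. It is a 0/1 matrix with at most $Nq^{-3/4}$ ones, and its row and column sums are at most $q^2$. The remaining rings number at most $\operatorname{tr}(A_1T_4KT_7)$. Split both $T_4$ and $T_7$.

- The term with two constant parts is at most $q^{-2}N\cdot Nq^{-3/4}\le BNq^{5/4}$.
- Each term with one constant part is $1/q$ times a bilinear form of $T'_4$ or $T'_7$, evaluated on row or column sums of $A_1$ and $K$. It is at most $q^{-1/2}\sqrt{q^3N}\sqrt{q^2Nq^{-3/4}}=Nq^{13/8}$.
- The last term is at most $q\|A_1\|_F\|K\|_F\le Nq^{9/8}$.

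Since $B\le q^{1/7}$, every case satisfies (C1). ■

## XI. Appendix D

The proof of Theorem 6.2 uses four lemmas. The first gives a linear functional that is negative on a row of $\Sigma_\rho$. Such functionals play a similar role in the lower bounds for linear programs in [20]. The next two lemmas limit how strongly a low-dimensional space of functions can respond to inserted edges. The fourth shows that the functional is almost nonnegative on a nonnegative function, unless that function responds all the way around the ring.

Suppose that $\Sigma_\rho=\sum_vg_v$, with at most $q^2$ nonnegative summands of rank at most

$$D=q^{8/7}/\ln^4q.$$

Every entry of every $g_v$ lies in $[0,3]$. Put

$$\theta=\frac{7\rho/2-3}{100}>0,\qquad p=\frac{\theta}{q}.$$

Implied constants may depend on $\rho$, and $q$ is sufficiently large.

Let $Z$ contain each edge independently with probability $p$. Let $M(Z)$ be the matching formed by the edges of $Z$ that touch no other edge of $Z$. We regard functions of a matching as functions of $Z$. The rows of $g_v$ then span a space $\mathcal F_v$ of functions of $Z$, of dimension at most $D$.

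For a function $g$ and an edge set $J$, define

$$g[J]=\mathbb E\,g(Z\cup J),\qquad\chi_J=\prod_{e\in J}\Big(\frac{1_{e\in Z}}{p}-1\Big),\qquad\partial_Jg=\mathbb E[\chi_Jg].$$

Expanding the product and inverting gives

$$\partial_Jg=\sum_{I\subseteq J}(-1)^{|J\setminus I|}g[I],\qquad g[J]=\sum_{I\subseteq J}\partial_Ig.\tag{D1}$$

A *near set* is a single edge or the pair of end edges of a 3-path. Its *span* is that edge or that 3-path. The near sets of a ring are the sets $\{e_j\}$ and $\{e_j,e_{j+2}\}$. Its *far sets* are the sets $\{e_j,e_{j+3}\}$ and $\{e_j,e_{j+2},e_{j+4}\}$. Define

$$\lambda_S(g)=\mathbb Eg+\frac12\sum_{J\text{ near in }S}\partial_Jg=g[\emptyset]+\frac12\sum_{j=1}^7\big(g[\{e_j,e_{j+2}\}]-g[\{e_j\}]\big).\tag{D2}$$

**Lemma 11.1:** For every ring $S$, we have $\lambda_S(\Sigma_\rho(S,\cdot))\le-52\theta$.

*Proof:* At most $2q$ edges touch the nodes of $S$. With probability at least $1-2\theta$, none of them is in $Z$. In that event, $M(Z\cup J)\cap S=J$ for every matching $J\subseteq S$.

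For $g=\Sigma_\rho(S,\cdot)$, it follows that $g[J]$ is within $6\theta$ of $3-\rho|J|$. The absolute values of the coefficients on the right of (D2) sum to 8. Thus $\lambda_S(g)\le3-7\rho/2+48\theta=-52\theta$. ■

Let $\alpha_v(J)$ be the squared $L^2$ norm of the orthogonal projection of $\chi_J$ onto $\mathcal F_v$.

**Lemma 11.2:** For each $k$, we have $\sum_{|J|=k}\alpha_v(J)\le Dp^{-k}$. Moreover, if $g\in\mathcal F_v$ and $0\le g\le3$, then

$$|\partial_Jg|\le\theta\,\mathbb Eg+\alpha_v(J)/\theta.\tag{D3}$$

*Proof:* The functions $\chi_J$ are orthogonal, and $\mathbb E\chi_J^2\le p^{-|J|}$. Applying Bessel's inequality to each member of an orthonormal basis of $\mathcal F_v$ proves the first claim.

For the second, Cauchy's inequality gives $|\partial_Jg|\le\sqrt{\alpha_v(J)\,\mathbb Eg^2}\le\sqrt{3\alpha_v(J)\,\mathbb Eg}$. The arithmetic–geometric mean inequality gives (D3). ■

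Call a near set $J$ *visible at $v$* if some $g\in\mathcal F_v$ with $0\le g\le3$ satisfies

$$|\partial_Jg|>\theta\,\mathbb Eg+q^{-3}.\tag{D4}$$

The threshold is relative to $\mathbb Eg$ because errors of that form can be summed over all $v$.

**Lemma 11.3:** At each $v$, there are $O(Dq\ln^2q)$ visible edges and $O(Dq^3\ln^2q)$ visible pairs.

*Proof:* Fix $j$. Let $\mathcal J$ be either the visible edges in $E_j$ or the visible pairs in $E_j\times E_{j+2}$. Suppose that $N=|\mathcal J|\ge1$. For each $J\in\mathcal J$, rescale a function satisfying (D4) to obtain $h_J\in\mathcal F_v$ with

$$\sigma_J:=\partial_Jh_J\in\{-1,1\},\qquad\mathbb Eh_J\le1/\theta,\qquad0\le h_J\le3q^3.$$

As $Z$ varies, the vectors $(h_J(Z))_{J\in\mathcal J}$ span a subspace of $\mathbb R^{\mathcal J}$ of dimension at most $D$. Let $\Pi$ be the orthogonal projection onto it. Then $h_I=\sum_J\Pi_{IJ}h_J$ and $\operatorname{tr}\Pi\le D$.

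The set $\mathcal J'=\{I:\Pi_{II}\le2D/N\}$ has at least $N/2$ members. Therefore

$$\frac N2\le\sum_{I\in\mathcal J'}\sigma_I\,\mathbb E[\chi_Ih_I]=\sum_{J\in\mathcal J}\mathbb E[h_J\Psi_J],\qquad\text{where }\ \Psi_J=\sum_{I\in\mathcal J'}\sigma_I\Pi_{IJ}\chi_I.\tag{D5}$$

Let $a^J$ be the coefficient vector of $\Psi_J$. Since $\Pi$ is an orthogonal projection, $\|a^J\|_2\le\sqrt{\Pi_{JJ}}$ and $\|a^J\|_\infty\le\sqrt{2D\Pi_{JJ}/N}$. Cauchy's inequality gives

$$\sum_J\|a^J\|_2\le\sqrt{ND},\qquad\sum_J\|a^J\|_\infty\le\sqrt2\,D.\tag{D6}$$

Put $t=20\ln q$. By Bernstein's inequality, for any fixed coefficients $a_e$, with probability at least $1-2q^{-20}$,

$$\Big|\sum_ea_e\chi_e\Big|\le O(t)\big(\sqrt q\,\|a\|_2+q\|a\|_\infty\big).\tag{D7}$$

This bounds $\Psi_J$ when $\mathcal J$ consists of edges.

For pairs, put $a=a^J$ and write

$$\Psi_J=\sum_{e'\in E_{j+2}}s_{e'}\chi_{e'},\qquad s_{e'}=\sum_{e\in E_j}a_{ee'}\chi_e.$$

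There are at most $q^3$ edges $e'$, each with at most $q^2$ partners $e$. Applying (D7) to every $s_{e'}$ gives, except with probability $O(q^{-17})$,

$$\|s\|_2\le O(t)\big(\sqrt q\,\|a\|_2+q^{5/2}\|a\|_\infty\big),\qquad\|s\|_\infty\le O(t)\,q^{3/2}\|a\|_\infty.$$

The vector $s$ is independent of $Z\cap E_{j+2}$. A further application of (D7), conditional on $s$, gives

$$|\Psi_J|\le O(t^2)\big(q\|a\|_2+q^3\|a\|_\infty\big)\tag{D8}$$

except with probability $O(q^{-17})$.

In both cases, $N\le q^5$ and $|\Psi_J|\le Np^{-2}$ always. The exceptional events thus contribute at most $N\cdot3q^3\cdot Np^{-2}\cdot O(q^{-17})=O(q^{-2})$ to (D5), which is less than $N/4$.

Outside those events, we use $h_J\ge0$, $\mathbb Eh_J\le1/\theta$ and (D6). For edges, (D7) gives $N\le O(t)(\sqrt{qND}+qD)$, so $N=O(t^2qD)$. For pairs, (D8) gives $N\le O(t^2)(q\sqrt{ND}+q^3D)$, so $N=O(t^4q^2D+t^2q^3D)=O(t^2q^3D)$. Summing over the seven values of $j$ completes the proof. ■

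Give each near set a weight at $v$:

$$w_v(J)=\begin{cases}0&J\text{ is not visible at }v,\\ 1&J\text{ is a visible edge},\\ \min\{1,\alpha_v(J)\}&J\text{ is a visible pair}.\end{cases}$$

For a ring $S$, put

$$W_v(S)=\min_{1\le j\le7}\ \max\{w_v(J):J\text{ is near in }S\text{ and its span contains }e_j\}.$$

**Lemma 11.4:** If $g\in\mathcal F_v$ and $0\le g\le3$, then for every ring $S$,

$$\lambda_S(g)\ge-4\theta\,\mathbb Eg-2q^{-3}-\frac{12}{\theta}W_v(S)-\frac1{2\theta}\sum_{J\text{ far in }S}\alpha_v(J).\tag{D9}$$

*Proof:* Every near set satisfies

$$|\partial_Jg|\le\theta\,\mathbb Eg+q^{-3}+6w_v(J)/\theta.\tag{D10}$$

If $J$ is not visible, this holds by definition. If $w_v(J)=1$, it follows from $|\partial_Jg|\le6$. Otherwise it follows from (D3).

Rotate the indices so that $j=7$ attains the minimum in $W_v(S)$. Abbreviate edge sets by their indices. Expanding with (D1) gives

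$$\lambda_S(g)=\tfrac12\big(g[135]+g[246]\big)+\tfrac12\big(\partial_7+\partial_{57}+\partial_{61}+\partial_{72}\big)g-\tfrac12\big(\partial_{15}+\partial_{26}+\partial_{135}+\partial_{246}\big)g.$$

The first term is nonnegative. The four sets in the second term are near sets whose spans contain $e_7$, so (D10) applies with $w_v(J)\le W_v(S)$. The four sets in the third term are far, and (D3) applies to them. Adding these bounds gives (D9). ■

*Proof of Theorem 6.2:* Apply Lemma 11.4 to $g_v(S,\cdot)$ and sum over $v$. The expectations of these functions sum to at most 3. Now average over a uniformly random ring $S$ and use Lemma 11.1. This gives

$$40\theta\le\frac2q+\frac{12}\theta\sum_v\mathbb E_SW_v(S)+\frac1{2\theta}\sum_v\mathbb E_S\sum_{J\text{ far in }S}\alpha_v(J).\tag{D11}$$

We show that both sums over $v$ tend to zero.

By Lemma 10.1, a far pair lies in at most $q$ rings and a far triple in at most one. By Lemma 11.2, the last sum in (D11) is at most

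$$q^2d^{-7}\big(qDp^{-2}+Dp^{-3}\big)=O(D/q^2)=o(1).$$

For the other sum, fix $v$ and $0<\eta<1$. Let $X$ be the set of visible edges. Let $Y_\eta$ be the set of spans of the visible pairs with $\alpha_v(J)>\eta$. If $W_v(S)>\eta$, then $S$ is covered by $(X,Y_\eta)$.

Put $B=C_0q^{1/7}/\ln^2q$, where $C_0$ is a sufficiently large constant. Then $1\le B\le q^{1/7}$ for large $q$. Lemmas 11.2 and 11.3 give

$$|X|\le Bq^2,\qquad|Y_\eta|\le\min\{Bq^4,\ Bq^3/\eta\}.$$

Lemma 10.2 therefore applies. Dividing by the number $d^7$ of rings yields

$$\Pr_S[W_v(S)>\eta]=O\big(B^{7/2}q^{-5/2}\ln^5q+Bq^{-9/4}/\eta\big).$$

Integrate this bound over $q^{-3}\le\eta<1$, bound the probability by 1 for smaller $\eta$, and sum over at most $q^2$ values of $v$. We obtain

$$\sum_v\mathbb E_SW_v(S)=O\big(q^{-1}+B^{7/2}q^{-1/2}\ln^5q+Bq^{-1/4}\ln q\big)=O(1/\ln^2q).$$

The right side of (D11) tends to zero as $q$ grows, while its left side is a positive constant. This contradiction proves the theorem. ■
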